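# CAPACITY CRITERIA FOR GENERALIZED HYBRID PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid proximal point algorithms of Ceng and Ho for finding a zero of a maximal monotone operator that is also a fixed point of a mapping $A$ on a Hilbert space. We let $A$ be quasi-nonexpansive with $I-A$ demiclosed at zero, admit errors, and assume that the product of the two relaxation parameters stays away from 1. A capacity on the set of iteration indices gives weak and strong convergence criteria that require neither positive lower bounds nor regularity of the parameters. The strong criterion concerns all nonsummable anchoring sequences of smaller order than a given sequence. For this class of problems both criteria are also necessary, provided that the proximal parameters or the weights of $A$ are bounded away from zero. For parameters with monotone ratios we obtain a further criterion, which is exact already for nonexpansive $A$. An example with nonexpansive $A$ shows that convergence in all finite dimensions does not imply convergence in $\ell^2$.

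**Key Words and Phrases:** Maximal monotone operator, quasi-nonexpansive mapping, proximal point algorithm, capacity, necessary and sufficient condition.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65J15.

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $H$, with zero set $\Omega=T^{-1}(0)\ne\emptyset$ and resolvents $J_c=(I+cT)^{-1}$. The proximal point algorithm $x_{n+1}=J_{c_n}x_n$ converges weakly to a point of $\Omega$ if $\inf c_n>0$ (Rockafellar [16]), and more generally if $\sum c_n^2=\infty$ (Brézis and Lions [6]). Strong convergence can fail [10]. It is recovered by adding an anchor $u$, as in Xu [18] and Yao and Noor [20].

Ceng and Ho [7] combined these methods with Yamada's hybrid steepest descent step [19] in order to find a point of $S=\mathrm{Fix}(A)\cap\Omega$. Their algorithm can be written as
$$\begin{cases}x_{n+1}=\alpha_nu+(1-\alpha_n)\big[(1-\delta_n)x_n+\delta_nJ_{c_n}y_n\big]+e_n,\\ y_n=(1-\beta_n)x_n+\beta_n\big(Ax_n-\lambda_n\mu F(Ax_n)\big),\end{cases}\tag{1.1}$$
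their $\gamma_n$ being $(1-\alpha_n)(1-\delta_n)$. They take $A$ nonexpansive, $F$ Lipschitzian and strongly monotone, and $\lambda_n$, $\|e_n\|$ summable. They also assume that $\beta_n$ and $\gamma_n$ eventually lie in a compact subinterval of $(0,1)$, and that
$$\inf c_n>0,\qquad c_{n+1}-c_n\to0,\qquad\beta_{n+1}-\beta_n\to0 .$$
Their main result [7, Theorem 3.3] states that $x_n\to P_Su$ if $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For $\alpha_n\equiv0$, [7, Theorem 3.2] gives weak convergence.

Later work removed the conditions on differences. For $A=I$ and $\lambda_n=0$, Wang and Cui [17] need only $\liminf c_n>0$ and $\liminf\delta_n>0$ besides the conditions on $\alpha_n$; see also Ouyang [13]. Boikanyo and Moroşanu [3,4] treat two resolvents. Quasi-nonexpansive mappings are treated by García-Falset et al. [8] and by Aoyama and Kohsaka [2], whose framework covers the unperturbed form of (1.1) when $\delta_n$, $\beta_n(1-\beta_n)$ and $c_n$ are bounded away from zero. Several time scales occur in penalty methods such as [15], which address a different limit problem. These works give sufficient conditions. We ask which conditions (1.1) actually needs.

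Throughout, the parameters satisfy
$$\alpha_n,\beta_n\in[0,1],\qquad\delta_n\in(0,1],\qquad c_n>0,\qquad\sup\delta_n\beta_n<1 .$$
An *instance* is a choice of the remaining data with the following properties. The mapping $A:H\to H$ is quasi-nonexpansive, that is, $\|Ax-p\|\le\|x-p\|$ for $p\in\mathrm{Fix}(A)$. The mapping $I-A$ is demiclosed at zero, and $S\neq\emptyset$. Finally, $F$ is Lipschitzian, $\mu>0$, $\lambda_n\ge0$, and
$$\varepsilon_n:=\|e_n\|+\delta_n\beta_n\lambda_n\le\varepsilon_n'\alpha_n+\varepsilon_n''$$
for nonnegative sequences with $\varepsilon_n'\to0$ and $\sum\varepsilon_n''<\infty$. Every nonexpansive mapping with a fixed point has the two properties required of $A$.

Put
$$b_n=\delta_n\beta_n,\qquad q_n=\delta_n\min\{c_n,1\}^2 .$$
For $E\subset\mathbb N=\{0,1,\dots\}$ define
$$\mathrm{cap}(E)=\inf\{\mathcal E(\phi):\ \phi:\mathbb N\to[0,1],\ \phi=1\text{ on }E\},\qquad\mathcal E(\phi)=\sum_n\Big(\frac{(\phi_{n+1}-\phi_n)^2}{\delta_n}+q_n\phi_n^2\Big).$$
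This is a discrete version of the capacities used for Hardy inequalities [12]. We prove the following.

1. If $\alpha_n\equiv0$ and $\sum b_n=\sum q_n=\infty$, then $x_n$ converges weakly to a point of $S$ outside a set of indices of finite capacity. When $\inf\beta_n>0$ or $\inf c_n>0$, we determine exactly when the whole sequence does so for every instance (Theorem 3.1).
2. We give two conditions on a sequence $\{a_n\}$ under which $x_n\to P_Su$ for every instance and all $\alpha_n=o(a_n)$ with $\sum\alpha_n=\infty$. They are necessary when $\inf\beta_n>0$ or $\inf c_n>0$ (Theorem 3.2). The main theorem of [7] is a special case with $a_n\equiv1$.
3. Under monotonicity assumptions that hold for all powers of $n$, the exact condition is $\sum\alpha_n=\infty$ together with $\alpha_n=o(\delta_n\min\{\beta_n,c_n^2/\beta_n\})$ (Theorem 3.3).

We use the following notation.

- The symbols $\rightharpoonup$ and $\to$ denote weak and strong convergence, and $\omega_w(x_n)$ is the set of weak cluster points.
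- An *interval* $N$ is a finite set of consecutive indices. We write $s(E)=\sum_{n\in E}s_n$, and $\mathcal E_N$ is the part of the sum $\mathcal E$ with $n\in N$.
- For nonnegative sequences, $a\preceq s$ means $\sup\{a(N):s(N)\le1\}<\infty$, and $\alpha\ll s$ means $\sup\{\alpha(N):s(N)\le1,\ \min N\ge k\}\to0$ as $k\to\infty$. Here $N$ ranges over intervals.
- $C$ denotes constants independent of the running indices.

## 2. Preliminaries

Suppose that $a\preceq s$ with supremum $K$, and that $s_n\le1$. Cutting an interval $N$ successively into maximal pieces of $s$-mass at most 1 gives
$$a_n\le K,\qquad a(N)\le K(1+2s(N)).\tag{2.1}$$

Put $\rho(x)=\|x-J_1x\|$. Since $J_1$ is firmly nonexpansive, $\rho$ is 1-Lipschitzian. Moreover, $v_j\rightharpoonup v$ and $\rho(v_j)\to0$ imply $v\in\Omega$.

**Lemma 2.1.** *For $c>0$ and $x\in H$, we have $\min\{c,1\}\rho(x)\le\|x-J_cx\|$.*

*Proof.* Let $v=x-J_1x$ and $w=x-J_cx$. Monotonicity gives $\langle v-w/c,w-v\rangle\ge0$. Hence $(\|w\|-\|v\|)(\|w\|-c\|v\|)\le0$. □

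The next proof is a Hilbert space variant of Kobayashi's estimate for difference schemes [11].

**Lemma 2.2.** *Let $v_{k+1}=(1-t_k)v_k+t_kJ_{r_k}v_k$ for $0\le k<m$, where $t_k\in[0,1]$, $r_k>0$ and $\sum t_kr_k^2\le1$. Then $\rho(v_m)\le4\rho(v_0)$.*

*Proof.* Let $L=\rho(v_0)$, and generate $\bar v_k$ by the same recursion from $\bar v_0=J_1v_0$. Then $\|v_m-\bar v_m\|\le L$, and $T\bar v_0$ contains a vector of norm $L$. By [5, Théorème 3.1], there is an $L$-Lipschitzian curve $y$ on $[0,\infty)$ with $y(0)=\bar v_0$ and $-y'\in Ty$ almost everywhere, such that every $Ty(s)$ contains a vector of norm at most $L$. In particular $\|J_ry(s)-y(s)\|\le rL$.

Put $\tau_k=\sum_{i<k}t_ir_i$ and $\sigma_k=2\sum_{i<k}t_ir_i^2$. We claim that
$$\|\bar v_k-\bar v_0\|\le L\tau_k,\qquad\|\bar v_k-y(s)\|^2\le L^2\big((s-\tau_k)^2+\sigma_k\big)\quad(s\ge0).$$
This is clear for $k=0$. Assume it for $k$, and put $r=r_k$, $z=J_r\bar v_k$ and $Z(s)=\|z-y(s)\|^2$. Then $\|z-\bar v_0\|\le L(\tau_k+r)$. By monotonicity, almost everywhere
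$$rZ'\le2\langle\bar v_k-z,z-y\rangle\le\|\bar v_k-y\|^2-Z .$$
The function $Z_*(s)=L^2((s-\tau_k-r)^2+\sigma_k+r^2)$ satisfies $rZ_*'+Z_*=L^2((s-\tau_k)^2+\sigma_k)$ and $Z_*(0)\ge Z(0)$. Thus $Z\le Z_*$. Convexity of the norm and of its square gives the claim for $k+1$.

Taking $k=m$ and $s=\tau_m$, we obtain $\rho(v_m)\le L+\sqrt2L+\rho(y(\tau_m))\le4L$. □

A *triple of width $L$* is an interval $N$ divided into three successive intervals $N^-,N^0,N^+$ with $\delta(N^\pm)\ge L$.

**Lemma 2.3.** *Capacity is countably subadditive. If $N$ is a triple of width $L$ and $\psi\ge0$, there is $\phi:\mathbb N\to[0,1]$ that vanishes outside $N$, equals $\min\{\psi,1\}$ on $N^0$, and satisfies $\mathcal E(\phi)\le\mathcal E_N(\psi)+2/L$.*

*Proof.* The first assertion follows from $\mathcal E(\sup_j\phi^j)\le\sum_j\mathcal E(\phi^j)$. For the second, let $\chi_0=0$, and let $\chi_{n+1}-\chi_n$ equal $\delta_n/\delta(N^-)$ on $N^-$, $-\delta_n/\delta(N^+)$ on $N^+$, and $0$ elsewhere. Take $\phi=\min\{\psi,\chi\}$. □

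In Lemmas 2.4–2.7 an instance is fixed, and we write
$$r_n=\|x_n-Ax_n\|,\qquad\bar y_n=(1-\beta_n)x_n+\beta_nAx_n,\qquad z_n=J_{c_n}\bar y_n,$$
$$w_n=(1-\delta_n)x_n+\delta_nz_n,\qquad h_n=x_{n+1}-w_n .$$

**Lemma 2.4.** *The sequence $\{x_n\}$ is bounded, and there are numbers $d_n\ge\|h_n\|$ such that:*

*(a) $b_nr_n^2+\delta_n\|z_n-x_n\|^2+q_n\rho(x_n)^2\le Cd_n$;*

*(b) $d(N)\le C(1+\alpha(N))$ for every interval $N$;*

*(c) if $n_j\le m_j$ and $d([n_j,m_j))\to0$, then $\|x_{m_j}-v\|-\|x_{n_j}-v\|\to0$ for every $v\in S\cap\omega_w(x_n)$.*

*Proof.* For $p\in S$ let $D_n(p)=\|x_n-p\|^2-\|w_n-p\|^2$. Expanding the two convex combinations and using firm nonexpansiveness of $J_{c_n}$ gives
$$D_n(p)\ge\delta_n\big[\beta_n(1-\beta_n)r_n^2+\|\bar y_n-z_n\|^2+(1-\delta_n)\|x_n-z_n\|^2\big].$$
Since $\beta_nr_n\le\|\bar y_n-z_n\|+\|x_n-z_n\|$, the bracket is at least $\frac12\beta_n(1-b_n)r_n^2$. Both $\|x_n-z_n\|$ and, by Lemma 2.1, $\min\{c_n,1\}\rho(x_n)$ are at most $\|\bar y_n-z_n\|+\beta_nr_n$. As $\sup b_n<1$, it follows that
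$$b_nr_n^2+\delta_n\|z_n-x_n\|^2+q_n\rho(x_n)^2\le CD_n(p),\tag{2.2}$$
with $C$ independent of $p$.

Fix $p\in S$, and put $t_n=1+\|x_n-p\|$ and $M=1+\|u-p\|$. Then
$$\|x_{n+1}-\alpha_nu-(1-\alpha_n)w_n\|\le C\varepsilon_nt_n .$$
Hence, for large $n$,
$$t_{n+1}\le(1-\alpha_n/2)t_n+\alpha_nM+C\varepsilon_n''t_n\le(1+C\varepsilon_n'')\max\{t_n,2M\}.$$
So $\{x_n\}$ is bounded and $\|h_n\|\le C(\alpha_n+\varepsilon_n)$.

The set $Q=S\cap\overline{\mathrm{conv}}\{p,x_0,x_1,\dots\}$ is nonempty, bounded and separable, and it contains $S\cap\omega_w(x_n)$. Let $\{v_i\}_{i\ge1}$ be dense in $Q$, and put
$$d_n=\|h_n\|+\sum_i2^{-i}D_n(v_i).$$
Then (a) follows from (2.2). For $v\in Q$ we have
$$\big|\,\|x_n-v\|^2-\|x_{n+1}-v\|^2-D_n(v)\big|\le C\|h_n\| .$$
Summing this gives (b). It also gives (c) for each $v_i$, and (c) follows in general by density. □

**Lemma 2.5.** *If $N$ is a triple of width $2^k$ and $d(N)\le8^{-k}$, then*
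$$\mathrm{cap}\{n\in N^0:\rho(x_n)\ge3\cdot2^{-k}\}\le C2^{-k}.$$

*Proof.* Let $\eta=2^{-k}$ and $\tilde x_n=x_n-\sum_{i\in N,\,i<n}h_i$. Then $\|\tilde x_n-x_n\|\le\eta$, and $\tilde x_{n+1}-\tilde x_n=\delta_n(z_n-x_n)$ for $n\in N$. The sequence $\psi_n=(\rho(\tilde x_n)-\eta)_+/\eta$ is at least 1 on the set in question, and $\psi_n\le\rho(x_n)/\eta$. By Lemma 2.4(a), $\mathcal E_N(\psi)\le C\eta^{-2}d(N)\le C\eta$. Now apply Lemma 2.3. □

The next lemma makes no assumption on $r_{n_j}$. Its stopping argument goes back to the study of random products by Amemiya and Ando [1].

**Lemma 2.6.** *Let $N_j$ be intervals with first elements $n_j\to\infty$, such that $b(N_j)\ge1$, $d(N_j)\to0$ and $\rho(x_{n_j})\to0$. If $x_{n_j}\rightharpoonup v$, then $v\in S$.*

*Proof.* Clearly $v\in\Omega$. Choose positive $\eta_j\to0$ with $\rho(x_{n_j})\le\eta_j$ and $d(N_j)\le\eta_j^3$. By Lemma 2.4(a), for large $j$ there is a first $m_j\in N_j$ with $r_{m_j}\le\eta_j$. Put $U_n=(1-\delta_n)I+\delta_nJ_{c_n}$. Since $r_n>\eta_j$ for $n_j\le n<m_j$,
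$$\sum_{n_j\le n<m_j}\|x_{n+1}-U_nx_n\|\le\sum_{n_j\le n<m_j}(b_nr_n+\|h_n\|)\le C\eta_j^2.\tag{2.3}$$

We claim that $\rho(x_{m_j})\le C\eta_j$. Let $k$ be the last index in $[n_j,m_j]$ with $\rho(x_k)\le\eta_j$. We may suppose that $k<m_j$. Lemma 2.4(a) gives
$$\rho(x_{k+1})\le\eta_j+\|x_{k+1}-x_k\|\le C\eta_j,\qquad\sum_{k<n<m_j}q_n\le C\eta_j .$$
If $c_n>1$, then $\|U_nx_n-x_n\|\le C\delta_n=Cq_n$. By (2.3) and nonexpansiveness, $x_{m_j}$ is therefore within $C\eta_j$ of the point obtained from $x_{k+1}$ by applying, in order, those $U_n$ with $k<n<m_j$ and $c_n\le1$. Lemma 2.2 proves the claim.

Pass to a subsequence with $x_{m_j}\rightharpoonup v'$. By the claim and demiclosedness, $v'\in S$. Each $U_n$ fixes $v$, so (2.3) gives $\|x_{m_j}-v\|^2\le\|x_{n_j}-v\|^2+o(1)$. Lemma 2.4(c) gives $\|x_{m_j}-v'\|^2=\|x_{n_j}-v'\|^2+o(1)$. Subtracting, we find $2\langle x_{m_j}-x_{n_j},v'-v\rangle\le o(1)$. Hence $v=v'$. □

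The following is a block form of the recursion lemma in [18].

**Lemma 2.7.** *Let $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $p=P_Su$. If $x_n\not\to p$, there are $\epsilon>0$ and intervals $M_j$ such that*
$$\min M_j\to\infty,\qquad\alpha(M_j)\le2,\qquad\sum_{n\in M_j}\alpha_n\langle u-p,x_n-p\rangle\ge\epsilon.\tag{2.4}$$

*Proof.* Since $\|w_n-x_n\|\le C\sqrt{d_n}$,
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+2\alpha_n\langle u-p,x_n-p\rangle+C(\alpha_n^2+\alpha_n\sqrt{d_n}+\varepsilon_n).$$
Partition $\mathbb N$ into intervals $[k_j,k_{j+1})$ of $\alpha$-mass in $[1,2]$. The sum of the last term over the $j$th interval tends to zero, by Lemma 2.4(b) and the Cauchy–Schwarz inequality.

Suppose that no intervals as in (2.4) exist. Then the largest sum of $\alpha_n\langle u-p,x_n-p\rangle$ over a possibly empty subinterval of $[k_j,k_{j+1})$ also tends to zero. Iterate the recursion from $k_j$ to $m\le k_{j+1}$. The weights $\prod_{n<i<m}(1-\alpha_i)$ are nondecreasing in $n$ and at most 1, so summation by parts gives, uniformly in $m$,
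$$\|x_m-p\|^2\le e^{-\alpha([k_j,m))}\|x_{k_j}-p\|^2+o(1).$$
Taking $m=k_{j+1}$ shows that $x_{k_j}\to p$. Then $x_m\to p$, a contradiction. □

The last lemma turns sets of finite capacity into counterexamples. As in Genel and Lindenstrauss [9], we prescribe an orbit first and extend the operators afterwards.

**Lemma 2.8.** *Let $\inf\beta_n>0$ and $\sum\delta_n=\infty$, and let $E$ be an infinite set of finite capacity.*

*(i) For $\alpha_n\equiv0$, there is an instance in $\ell^2$ with $\lambda_n\equiv0$ and $\sum\|e_n\|<\infty$ for which $\{x_n\}$ is not weakly convergent.*

*(ii) If $a\preceq b$ and $a(E)=\infty$, the same is true for some $\alpha_n=o(a_n)$ with $\sum\alpha_n=\infty$.*

*Proof.* Take orthonormal vectors $g,g',f_0,f_1,\dots,\xi_1,\xi_2,\dots$. Put $u=\sqrt2g$ and
$$p_j=\frac{g+\xi_j}{\sqrt2},\qquad\nu_j=g-\sum_{i\le j}\xi_i,\qquad\sigma_j=\sum_{i<j}f_i+\sqrt2\sum_{i<j}\xi_i .$$
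We work in stages $[k_j,k_{j+1})$, with $k_1=0$. Each stage produces finitely many vectors $v_n$. At the start of stage $j$, let $\Lambda_j$ be twice the largest norm of those already produced, or $0$ if there are none. Put
$$R_j=2+2\|\nu_j\|+\Lambda_j\|\sigma_j\|,\qquad K_j=1+R_j+\frac{R_j^2}{\inf\beta_n},\qquad\eta_j=2^{-j}K_j^{-2}.$$
In Steps 1 and 2, sums over $n$ run over stage $j$.

*Step 1: a path on the unit sphere.* Choose $l>k_j$ with $\delta([k_j,l))\ge1/\eta_j$. Fix $\psi\ge0$ of finite energy with $\psi=1$ on $E$. Choose a triple $N$ of width $1/\eta_j$ with $\min N>l$, $\mathcal E_N(\psi)\le\eta_j$ and $E_j:=E\cap N^0\ne\emptyset$. In case (ii) require also $a(E_j)\ge1/\eta_j$, and put $\alpha_n=a_n/a(E_j)$ on $E_j$. All other $\alpha_n$ are zero. Thus in case (ii), $\alpha_n\le\eta_ja_n$ and each stage has $\alpha$-mass 1.

Let $k_{j+1}=\max N+1$, and take $\phi$ from Lemma 2.3. For $k_j\le n\le l$, let $\omega_n$ run along the quarter circle from $f_{j-1}$ to $f_j$, with angular increments proportional to $\delta_n$. For $l\le n\le k_{j+1}$ put
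$$\omega_n=\cos\vartheta_n\,f_j+\sin\vartheta_n\,p_j,\qquad\vartheta_n=\pi(\phi_n-\tfrac12)_+ .$$
Let $\iota_n=1$ if $\phi_n>\frac12$, and $\iota_n=0$ otherwise. Then $\omega_n=p_j$ on $E_j$, $\omega_{k_{j+1}}=f_j$, and
$$\sum\big(\|\omega_{n+1}-\omega_n\|^2/\delta_n+q_n\iota_n\big)\le C\eta_j .$$
Moreover, for $n$ in stage $j$,
$$\begin{gathered}\omega_n\perp\nu_i\ \ (i\ge j),\qquad\langle\omega_n,\sigma_i\rangle\ge1\ \ (i>j),\qquad\langle\omega_n,\sigma_j\rangle\ge0,\\ \iota_n=1\Rightarrow\omega_n\perp\sigma_j,\qquad\iota_n=0\Rightarrow\omega_n\perp\nu_i,\sigma_i\ \ (i<j).\end{gathered}\tag{2.5}$$

*Step 2: an orbit following the path.* With $\gamma_n=(1-\alpha_n)(1-\delta_n)$, define
$$X_{k_j}=f_{j-1},\qquad X_{n+1}=\alpha_nu+\gamma_nX_n+(1-\alpha_n)\delta_n\omega_n .$$
The value at $k_{j+1}$ is reset to $f_j$ when the next stage begins. Since $\omega_n=p_j$ whenever $\alpha_n>0$, we can write $X_n=\bar X_n+t_n(u-p_j)$, where
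$$t_{k_j}=0,\qquad t_{n+1}=\gamma_nt_n+\alpha_n,\qquad\bar X_{n+1}=\gamma_n\bar X_n+(1-\gamma_n)\omega_n .$$
Here $\|\bar X_n\|\le1$, $0\le t_n\le1$ and $\sum\delta_nt_n\le1$. In case (i), $t_n=0$. In case (ii),
$$t_n\le\eta_j\sum_{k<n}a_ke^{-\delta((k,n))}\le C\eta_j,$$
as one sees from (2.1) by grouping the $k$ according to the integer part of $\delta((k,n))$.

Put $V_n=(2-2\langle\bar X_n,\omega_n\rangle)^{1/2}\ge\|\bar X_n-\omega_n\|$ and $\Delta_n=\omega_{n+1}-\omega_n$. Then $V_{k_j}=0$ and
$$V_{n+1}^2=\gamma_nV_n^2-2\gamma_n\langle\bar X_n-\omega_n,\Delta_n\rangle+\|\Delta_n\|^2\le(1-\delta_n/2)V_n^2+3\|\Delta_n\|^2/\delta_n .$$
With $m_n=V_n+t_n+c_n\iota_n$, we conclude that
$$\|X_n-\omega_n\|\le V_n+t_n\le C\sqrt{\eta_j},\qquad\sum\delta_n\min\{m_n,1\}^2\le C\eta_j.\tag{2.6}$$
The first bound also holds at $k_{j+1}$ before the reset.

Call $n$ *regular* if $m_n\le1/K_j$. For regular $n$ put $s_n=K_jm_n^2\le m_n\le\frac12$ and
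$$Z_n=(1-s_n)\omega_n,\qquad Y_n=Z_n+\langle X_n-Z_n,g\rangle\nu_j-c_n\iota_n\Lambda_j\sigma_j,\qquad v_n=\frac{Y_n-Z_n}{c_n}.$$
This completes stage $j$. By (2.6),
$$\sum_{n\text{ regular}}\delta_ns_n+\sum_{n\text{ not regular}}\delta_n\le CK_j^2\eta_j=C2^{-j}.\tag{2.7}$$

*Step 3: the operator $T$.* By (2.5), $\langle v_n,Z_n\rangle=0$, and $\langle v_n,Z_m\rangle\le0$ if $m$ and $n$ lie in the same stage. If $n$ lies in stage $j$ and $m$ in an earlier stage, (2.5) gives
$$\langle v_n,Z_m\rangle\le-\iota_n\Lambda_j/2,\qquad\langle v_m,Z_n\rangle\le\iota_n\|v_m\|\le\iota_n\Lambda_j/2 .$$
Hence the pairs $(Z_n,v_n)$, together with $(0,0)$, form a monotone set. Let $T$ be a maximal monotone extension. Then $0\in\Omega$, and $J_{c_n}Y_n=Z_n$ for regular $n$.

*Step 4: the mapping $A$.* Let $n$ be regular and in stage $j$. We have $X_n-Y_n\perp g$ and $\|X_n-Y_n\|\le R_jm_n$. Both $u-p_j$ and $v_n$ are orthogonal to $\omega_n$, so
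$$\langle X_n-Y_n,X_n\rangle=s_n-\tfrac12V_n^2+\langle X_n-Y_n,X_n-\omega_n\rangle\ge(K_j-1-R_j)m_n^2\ge\frac{\|X_n-Y_n\|^2}{\beta_n}.$$
Thus $B_n=X_n+(Y_n-X_n)/\beta_n$ satisfies $\|B_n\|\le\|X_n\|$ and $\langle B_n,g\rangle=\langle X_n,g\rangle$.

The points $x_n=X_n+2^{-n}g'$, $n\in\mathbb N$, are distinct. Define $Ax_n=B_n$ for regular $n$, and $Ax=\langle x,g\rangle g$ at all other points. Since $B_n\perp g'$, we have $\mathrm{Fix}(A)=\mathbb Rg$. The two properties of $B_n$ show that $A$ is quasi-nonexpansive. In stage $j$, $X_n\in\mathrm{span}\{g,\xi_j,f_{j-1},f_j\}$, so $\omega_w(x_n)\subset\mathbb Rg$. No $x_n$ is fixed, and off these points $A$ is the projection onto $\mathbb Rg$. Hence $I-A$ is demiclosed at zero. Also $0\in S$.

*Step 5: the errors.* Put $\lambda_n=0$ and define $e_n$ by (1.1). For regular $n$, $\|J_{c_n}y_n-\omega_n\|\le s_n+2^{-n}$. For every $n$ this distance is at most 4, because $\|J_{c_n}y_n\|\le\|x_n\|\le3$. Apart from the resets,
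$$\|e_n\|\le\delta_n\|J_{c_n}y_n-\omega_n\|+2^{1-n}.$$
By (2.6) and (2.7), $\sum\|e_n\|<\infty$. Finally, $x_{k_j}\rightharpoonup0$, whereas $x_{n_j}\rightharpoonup g/\sqrt2$ for $n_j\in E_j$. □

## 3. Main results

We begin with the algorithm without an anchor.

**Theorem 3.1.** *Let $\alpha_n\equiv0$.*

*(a) Suppose that $\sum b_n=\sum q_n=\infty$. For every instance there are $p\in S$ and a set $E$ of finite capacity such that $x_n\rightharpoonup p$ along the infinite set $\mathbb N\setminus E$. If $\dim H<\infty$, the whole sequence converges to $p$.*

*(b) If $\sum b_n=\infty$ and $\delta\preceq q$, then $\{x_n\}$ converges weakly to a point of $S$ for every instance.*

*(c) If $\inf\beta_n>0$ or $\inf c_n>0$, the two conditions in (b) are also necessary for its conclusion.*

*Proof.* (a) By Lemma 2.4, $\sum d_n<\infty$. In particular $\sum\|h_n\|<\infty$, so $\lim\|x_n-v\|$ exists for each $v\in S$. Choose $k_1<k_2<\cdots$ with $\sum_{n\ge k_j}d_n\le8^{-j}$ and $\delta([k_j,k_{j+1}))\ge2^j$. Apply Lemma 2.5 to the triples $[k_j,k_{j+3})$ with middle parts $[k_{j+1},k_{j+2})$. By subadditivity, $\rho(x_n)\to0$ outside a set $E$ of finite capacity.

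The complement of $E$ is infinite, since $q(E)\le\mathrm{cap}(E)$. By Lemma 2.6, all weak cluster points along this complement lie in $S$. Opial's argument shows that there is only one, say $p$. In finite dimension, the existence of $\lim\|x_n-p\|$ gives $x_n\to p$.

(b) By (2.1), $\sum q_n=\infty$. Let $\phi\ge0$ have finite energy, and let $N$ be the shortest interval starting at $n$ with $q(N)\ge1$. Then $\delta(N)\le C$, so
$$\phi_n\le\min_N\phi+\sum_{k\in N}|\phi_{k+1}-\phi_k|\le C\,\mathcal E_N(\phi)^{1/2}\to0 .$$
Thus every set of finite capacity is finite, and (a) applies.

(c) For $H=\mathbb R$, $T=0$, $A=0$ and no perturbations, $x_{n+1}=(1-b_n)x_n$. So $\sum b_n=\infty$ is necessary. If $\inf c_n>0$, then $\delta\preceq q$ is automatic.

Suppose that $\inf\beta_n>0$ and $\delta\not\preceq q$. There are arbitrarily remote intervals with $q$-mass at most 1 and arbitrarily large $\delta$-mass. Given $k$, such an interval can be chosen to contain $2^k$ disjoint triples of width $2^k$ with one-point middle parts. One of these triples has $q$-mass at most $2^{-k}$. By Lemma 2.3 with $\psi\equiv1$, its middle point has capacity at most $3\cdot2^{-k}$. We thus obtain an infinite set of finite capacity, and Lemma 2.8(i) gives a counterexample. □

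We now turn to strong convergence.

**Theorem 3.2.** *Let $a_n\ge0$ and $\sum a_n=\infty$. Assume that*

*(i) $a\preceq b$;*

*(ii) $a(E)<\infty$ for every set $E$ of finite capacity.*

*Then $x_n\to P_Su$ for every instance and every anchoring sequence with $\alpha_n=o(a_n)$ and $\sum\alpha_n=\infty$. For finite dimensional instances, (ii) may be replaced by $a\preceq q$.*

*Conversely, if this convergence holds for all instances and all such $\{\alpha_n\}$, then (i) holds. If in addition $\inf\beta_n>0$ or $\inf c_n>0$, then (ii) holds too.*

*Proof.* Let $K$ be the supremum in (i). Since $a_n\le K$, we have $\alpha_n\to0$. Suppose that $x_n\not\to p=P_Su$. Take $\epsilon$ and $M_j$ from Lemma 2.7, and put
$$G=\{n:\langle u-p,x_n-p\rangle\ge\epsilon/4\}.$$
By the projection inequality, no weak cluster point of $\{x_n\}_{n\in G}$ lies in $S$. We shall produce one that does.

By (2.4), $\alpha(G\cap M_j)\ge\epsilon/C$, so $a(G\cap M_j)\to\infty$. Fix $k$. Apart from a remainder, cut $M_j$ into successive intervals $N$ with
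$$K(1+2^{k+1})\le a(G\cap N)\le K(2+2^{k+1}).$$
By (2.1), each has $\delta(N)\ge b(N)\ge2^k$. Their number tends to infinity with $j$, while $d(M_j)\le C$. For large $j$, some three successive pieces therefore have total $d$-mass at most $8^{-k}$. In this way we obtain disjoint triples $N_k$ of width $2^k$ with
$$d(N_k)\le8^{-k},\qquad b(N_k^\pm)\ge2^k,\qquad a(G\cap N_k^0)\ge K .$$

Let $E_k=\{n\in N_k^0:\rho(x_n)\ge3\cdot2^{-k}\}$. By Lemmas 2.3 and 2.5, $\bigcup E_k$ has finite capacity. Hence (ii) gives $a(E_k)\to0$, and for large $k$ we can choose $n_k\in(G\cap N_k^0)\setminus E_k$. Apply Lemma 2.6 to the part of $N_k$ starting at $n_k$. It shows that every weak cluster point of $\{x_{n_k}\}$ lies in $S$, a contradiction.

Suppose instead that $\dim H<\infty$ and $a\preceq q$. Choosing $K$ large enough at the outset, we also have $q(N_k^-)\ge2^k$. Lemma 2.4(a) gives $n_k\in N_k^-$ with $\rho(x_{n_k})\to0$. By Lemma 2.6, along a subsequence $x_{n_k}\to v\in S$. By Lemma 2.4(c), $x_{m_k}\to v$ for any $m_k\in G\cap N_k^0$, again a contradiction.

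For the converse, consider the unperturbed instance
$$H=\mathbb R,\qquad T=0,\qquad A=0,\qquad u=1,\qquad x_0=0.\tag{3.1}$$
Here $S=\{0\}$ and $x_{n+1}=\alpha_n+(1-\alpha_n)(1-b_n)x_n$. If $N=[k,l)$ and $b(N)\le1$, induction gives
$$x_l\ge\prod_{n\in N}(1-b_n)\Big(1-\prod_{n\in N}(1-\alpha_n)\Big)\ge C^{-1}\big(1-e^{-\alpha(N)}\big).$$
So convergence forces $\alpha\ll b$. If (i) fails, choose disjoint intervals $N_j$ with $b(N_j)\le1$ and $a(N_j)\ge j$. Put $\alpha_n=a_n/a(N_j)$ on $N_j$, and $\alpha_n=0$ elsewhere. This sequence is $o(a_n)$ and nonsummable, but it violates $\alpha\ll b$.

Thus (i) holds, and $\sum b_n=\infty$ by (2.1). If $\inf\beta_n>0$, Lemma 2.8(ii) yields (ii). If $\inf c_n>0$, sets of finite capacity are finite by the proof of Theorem 3.1(b), so (ii) holds again. □

The next test requires no computation of capacities.

**Corollary 3.1.** *Let $\sum\alpha_n=\infty$. Suppose that $\mathbb N$ is partitioned into successive intervals $N_k$ such that*
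$$\alpha(N_k)=o\big(\min\{b(N_k),\,q(N_k),\,1/\delta(N_k)\}\big).$$
*Then $x_n\to P_Su$ for every instance. In particular, this holds if $\alpha_n=o(\delta_n\min\{\beta_n,c_n^2\})$.*

*Proof.* Denote the minimum by $m_k$; then $m_k\le1$. On $N_k$ put $a_n=\alpha_nm_k/\alpha(N_k)$, or $a_n=0$ if $\alpha(N_k)=0$. Then $\alpha_n=o(a_n)$, and $a(N)\le b(N)+2$ for every interval $N$.

Let $\phi=1$ on $E$, and let $N_k$ meet $E$. Either $\phi\ge\frac12$ on $N_k$, or $\phi$ varies there by at least $\frac12$. Accordingly, $4\mathcal E_{N_k}(\phi)$ is at least $q(N_k)$ or at least $1/\delta(N_k)$. Hence $a(E)\le4\,\mathrm{cap}(E)$, and Theorem 3.2 applies. For the last assertion take one-point intervals. □

After finitely many steps are discarded, the last assertion contains [7, Theorem 3.3]. Likewise, Theorem 3.1(b) contains [7, Theorem 3.2].

In two cases we obtain exact criteria for an individual anchoring sequence.

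**Corollary 3.2.** *(a) Let $\delta\preceq q$, for example $\inf c_n>0$. Then $x_n\to P_Su$ for every instance if and only if $\sum\alpha_n=\infty$ and $\alpha\ll b$.*

*(b) Let $\inf\beta_n>0$. Then $x_n\to P_Su$ for every finite dimensional instance if and only if $\sum\alpha_n=\infty$ and $\alpha\ll q$.*

*Both statements remain true if only nonexpansive $A$ are admitted.*

*Proof.* Let $\sum\alpha_n=\infty$ and $\alpha\ll s$, where $s=b$ or $s=q$. Let $\epsilon_k>0$ be the supremum in the definition of $\ll$, and put $a_n=\alpha_n/\sqrt{\epsilon_n}$. Then $\alpha_n=o(a_n)$. If $s(N)\le1$ and $n\in N$, then $\epsilon_n\ge\sum_{k\in N,\,k\ge n}\alpha_k$. Hence $a(N)\le2\sqrt{\alpha(N)}\le2\sqrt{\epsilon_0}$, so $a\preceq s$.

In (a), this gives $\sum b_n=\infty$, so sets of finite capacity are finite, as in Theorem 3.1(b). In (b), $q_n\le Cb_n$, so also $a\preceq b$. Theorem 3.2 now gives sufficiency in both cases.

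The case $T=0$, $A=I$ shows that $\sum\alpha_n=\infty$ is necessary (use one nonzero error if some $\alpha_n=1$). The necessity of $\alpha\ll b$ was shown with (3.1). For (b), consider the unperturbed instance
$$H=\mathbb C=\mathbb R^2,\qquad Tx=ix,\qquad Ax=\mathrm{Re}\,x,\qquad u=1.\tag{3.2}$$
Here $S=\{0\}$ and $r_n=|\mathrm{Im}\,x_n|$. From $z_n=\bar y_n/(1+ic_n)$ we get
$$|\mathrm{Re}(w_n-x_n)|\le\sqrt{q_n\delta_n}\,r_n+q_n|x_n| .$$
Suppose that $x_n\to0$. Let $N$ range over intervals with $q(N)\le1$, $\alpha(N)\le2$ and $\min N\to\infty$. Since $|x_{n+1}|^2\le|w_n|^2+2\alpha_n|x_{n+1}|$, we have $\sum_ND_n(0)\to0$. By (2.2), $\sum_N\delta_nr_n^2\to0$. Now sum the identity
$$\mathrm{Re}(x_{n+1}-x_n)=\alpha_n(1-\mathrm{Re}\,w_n)+\mathrm{Re}(w_n-x_n)$$
over $N$. It gives $\alpha(N)\to0$. An interval of $\alpha$-mass greater than 2 has a subinterval of $\alpha$-mass in $[1,2]$, so $\alpha\ll q$. □

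When $\beta_n$ and $c_n$ both tend to zero, a monotonicity assumption allows much smaller proximal parameters. The proof uses weighted averages, in the spirit of Passty [14].

**Theorem 3.3.** *Let $\beta_n>0$, and let $\theta_n=\alpha_n/(\delta_nc_n)$ be eventually monotone. If*
$$\sum\alpha_n=\infty,\qquad\frac{\alpha_n}{\delta_n\beta_n}\to0,\qquad\frac{\alpha_n\beta_n}{\delta_nc_n^2}\to0,\tag{3.3}$$
*then $x_n\to P_Su$ for every instance.*

*Conversely, suppose that $c_n$, $c_n/\beta_n$ and the two quotients in (3.3) are eventually monotone. Then (3.3) is necessary, already for linear $T$ and linear nonexpansive $A$ in dimension at most two.*

*Proof.* Assume (3.3). Then $\alpha_n\to0$. The product of the two quotients is $\theta_n^2$, so $\theta_n$ eventually decreases to zero. Suppose that $x_n\not\to p=P_Su$, and take $M_j$ from Lemma 2.7. Then $\alpha(M_j)\ge\epsilon/C$. Along a subsequence,
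$$\frac1{\alpha(M_j)}\sum_{n\in M_j}\alpha_nx_n\rightharpoonup v,\qquad\langle u-p,v-p\rangle\ge\epsilon/2 .$$
We reach a contradiction by showing that $v\in S$. Since $\alpha_n=o(b_n)$, Lemma 2.4 gives
$$\sum_{n\in M_j}\alpha_n\big(r_n^2+\|z_n-x_n\|^2\big)\to0.\tag{3.4}$$

Let $v'=P_{\mathrm{Fix}(A)}v$ and $\eta>0$. By demiclosedness, $\langle v-v',x_n-v'\rangle\le\eta$ whenever $r_n$ is small enough. Thus $\langle v-v',x_n-v'\rangle\le\eta+C_\eta r_n^2$ for all $n$. Averaging and using (3.4), we get $\|v-v'\|^2\le\eta$. So $v\in\mathrm{Fix}(A)$.

Next let $\xi\in Ty$. Monotonicity gives $2c_n\langle\xi,z_n-y\rangle\le\|\bar y_n-y\|^2-\|z_n-y\|^2$. By convexity,
$$2\delta_nc_n\langle\xi,z_n-y\rangle\le\|x_n-y\|^2-\|x_{n+1}-y\|^2+C(b_nr_n+\|h_n\|).$$
Multiply by $\theta_n$ and sum over $M_j$. The differences contribute at most $C\max_{M_j}\theta_n$, by summation by parts. The terms $\|h_n\|$ contribute at most the same, by Lemma 2.4(b). Also
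$$\sum_{M_j}\theta_nb_nr_n\le C\Big(\sum_{M_j}\alpha_n\frac{\alpha_n\beta_n}{\delta_nc_n^2}\Big)^{1/2}\to0 .$$
With (3.4), this yields $\langle\xi,v-y\rangle\le0$. By maximality, $0\in Tv$. Hence $v\in S$.

For the converse, $\sum\alpha_n=\infty$ is necessary as before. If the first quotient does not tend to zero, then $b_n=O(\alpha_n)$. In (3.1), $x_n\to0$ would then give $x_{n+1}-x_n\ge\alpha_n/2$ for large $n$, which is impossible.

Suppose that the first quotient tends to zero and the second does not. Then $\delta_nc_n^2/\beta_n=O(\alpha_n)$ and $c_n/\beta_n\to0$. So $\kappa_n=c_n/\beta_n-c_n$ tends to zero and has bounded variation. In (3.2),
$$z_n-x_n=c_n(1-\beta_n)\,\mathrm{Im}\,x_n-i(\beta_n\,\mathrm{Im}\,x_n+c_n\,\mathrm{Re}\,x_n)+O(c_n^2|x_n|).$$
The functional $L_nx=\mathrm{Re}\,x+\kappa_n\,\mathrm{Im}\,x$ therefore satisfies $L_n(w_n-x_n)=O(\alpha_n|x_n|)$. If $x_n\to0$, then
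$$L_{n+1}x_{n+1}-L_nx_n=\alpha_n(1+o(1))+O(|\kappa_{n+1}-\kappa_n|).$$
This gives $L_nx_n\to\infty$, a contradiction. □

**Corollary 3.3.** *Let $\alpha_n=(n+1)^{-a}$, $\beta_n=\frac12(n+1)^{-s}$, $\delta_n=(n+1)^{-t}$ and $c_n=(n+1)^{-r}$, where $a,s,t\ge0$ and $r\in\mathbb R$. Then $x_n\to P_Su$ for every instance if and only if*
$$t+\max\{s,\,2r-s\}<a\le1 .$$

*Proof.* All the sequences in Theorem 3.3 are monotone, and (3.3) reduces to these inequalities. □

Decreasing $\beta_n$ can therefore restore convergence. For $a=1$, $t=0$ and $r=0.9$, convergence for every instance holds exactly when $0.8<s<1$, although $\sum c_n^2<\infty$.

The final example shows that the difference between finite and infinite dimension persists for nonexpansive $A$ and without errors.

**Example 3.1.** *Let $0<r<1$, $\alpha_n=1/(n+1)$, $\beta_n=\frac12$, $\delta_n=1$ and $\ell_m=2^{\lfloor rm\rfloor}$. Put $c_0=1$. For $2^m\le n<2^{m+1}$, put $c_n=1$ if $\ell_m$ divides $n+1$, and $c_n=2^{-n}$ otherwise. Then $x_n\to P_Su$ for every finite dimensional instance. If $r<\frac12$, this holds for every instance. If $r>\frac12$, it fails for an instance in $\ell^2$ with nonexpansive $A$, $\lambda_n=0$ and $e_n=0$.*

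*Proof.* Divide $[2^m,2^{m+1})$ into blocks of length $\ell_m$. Each block has $q$-mass at least 1 and $\alpha$-mass at most $\ell_m2^{-m}$. The two convergence assertions follow from Corollaries 3.2(b) and 3.1.

Let $r>\frac12$. We use the vectors of Lemma 2.8 and further orthonormal vectors $f_j'$. Stage $j$ is now $[n_j,2n_j)$, where $n_j=2^{m_j}$ will increase rapidly, and $\Lambda_j$ is defined as before. Write $\ell=\ell_{m_j}$ and $s_j=n_j^{-r-1/2}$. Let $O_j$ be a rotation of $H_j=\mathrm{span}\{f_j,p_j,f_j'\}$ through the angle $2\pi/\ell$ about the axis $f_j+p_j$. For $n_j\le n\le2n_j$ put
$$\omega_n=O_j^nf_j=\tfrac12(f_j+p_j)+\tfrac12\cos\tfrac{2\pi n}\ell\,(f_j-p_j)+\tfrac1{\sqrt2}\sin\tfrac{2\pi n}\ell\,f_j' .$$
For $x\in H_j$ put
$$Gx=x-(1-s_j)O_jx-\langle x-(1-s_j)O_jx,g\rangle\nu_j .$$
Then $Gx\perp g$, $\langle Gx,x\rangle\ge s_j\|x\|^2$ and $\|Gx\|\le(1+\|\nu_j\|)(s_j+2\pi/\ell)\|x\|$. Put $s_0=\frac12$. Since $r>\frac12$, we can take $m_j$ so large that $\ell\ge2$, that $n_j>2n_{j-1}$ if $j>1$, and that
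$$\|Gx\|^2\le\tfrac14s_j\|x\|^2\ \text{ on }H_j,\qquad s_j\le s_{j-1}^2,\qquad2^{-n_j}\Lambda_j\|\sigma_j\|\le1/j .$$

For unit vectors $x\in H_j$ and $x'\in H_i$ with $i<j$, we have $Gx'\perp x$ and $\|Gx\|\le s_i/2$. Hence
$$\langle Gx-Gx',x-x'\rangle\ge s_j+s_i/2\ge\|Gx-Gx'\|^2 .$$
Within each $H_j$, $G$ is firmly nonexpansive by linearity. So $I-2G$ is nonexpansive on the union of $\{0\}$ and the unit spheres of the $H_j$. By Kirszbraun's theorem it extends to a nonexpansive mapping $A:H\to H$ with $A0=0$.

For $n$ in stage $j$, let $\iota_n=0$ if $\ell$ divides $n+1$, and $\iota_n=1$ otherwise. Put
$$Z_n=(1-s_j)\omega_{n+1},\qquad v_n=c_n^{-1}\langle\omega_n-Z_n,g\rangle\nu_j-\iota_n\Lambda_j\sigma_j .$$
Relations (2.5) hold with $\omega_{n+1}$ in place of $\omega_n$. Step 3 of Lemma 2.8 therefore gives a maximal monotone $T$ with $0\in T0$ and $v_n\in TZ_n$. We have
$$\tfrac12(\omega_n+A\omega_n)=Z_n+c_nv_n+c_n\iota_n\Lambda_j\sigma_j .$$
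Thus the nonexpansive mappings $W_n=J_{c_n}\circ\frac12(I+A)$ satisfy
$$\sum_{n_j\le n<2n_j}\|W_n\omega_n-\omega_{n+1}\|\le n_js_j+2/j\to0.\tag{3.5}$$

Let $v\in S$. By (3.5), $\|\omega_n-v\|$ is nonincreasing on $[n_j,2n_j]$ up to a total error $o(1)$. The path visits $f_j,p_j,f_j$ in this order, so $\|p_j-v\|-\|f_j-v\|\to0$. This means that $v\perp g$. Since $0\in S$, we get $P_Sg=0$.

Take $u=g$, and suppose that $x_n\to0$. Then $W_nx_n\to0$, and
$$\|x_{n+1}-\omega_{n+1}\|^2\le\|W_nx_n-\omega_{n+1}\|^2+2\alpha_n\langle g-W_nx_n,x_{n+1}-\omega_{n+1}\rangle .$$
Summing over stage $j$ and using (3.5) gives $\sum\alpha_n\langle g,\omega_{n+1}\rangle\le o(1)$. But $\langle g,\omega_n\rangle=(1-\cos(2\pi n/\ell))/(2\sqrt2)$, so this sum is at least $1/(4\sqrt2)$. This is a contradiction. □

**Remark 3.1.** Condition (i) of Theorem 3.2 is preserved when the $\beta_n$ are increased, and (ii) does not involve them. Hence, for arbitrary $\{\beta_n\}$, conditions (i) and (ii) are necessary and sufficient for the conclusion to hold for all $\beta_n'\in[\beta_n,1]$ with $\sup\delta_n\beta_n'<1$. For necessity, apply the theorem to $\beta_n$ and to $\max\{\beta_n,\frac12\}$.

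**Remark 3.2.** The proof that the capacity condition is necessary uses a discontinuous quasi-nonexpansive $A$ and summable errors. We do not claim this necessity for nonexpansive $A$ in general. Example 3.1 shows that the threshold $r=\frac12$ given by the capacity test cannot be raised for that class. We also leave open the exact criterion for individual irregular sequences with $\inf\beta_n=\inf c_n=0$, beyond the cases treated above.

**Remark 3.3.** In Theorem 3.1, summability of the errors cannot be replaced by $e_n\to0$ and boundedness of $\{x_n\}$, as is done in [7, Theorem 3.1]. For $H=\mathbb R$, $T=0$, $A=I$ and $\lambda_n=0$, the divergent sequence $x_n=\sin\sqrt n$ satisfies those hypotheses.

## References

[1] I. Amemiya, T. Ando, *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged), **26**(1965), 239-244.

[2] K. Aoyama, F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl., **2014**(2014), Article 17.

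[3] O.A. Boikanyo, *A proximal point method involving two resolvent operators*, Abstr. Appl. Anal., **2012**(2012), Article 892980.

[4] O.A. Boikanyo, G. Moroşanu, *The method of alternating resolvents revisited*, Numer. Funct. Anal. Optim., **33**(2012), 1280-1287.

[5] H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[6] H. Brézis, P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., **29**(1978), 329-345.

[7] L.C. Ceng, J.L. Ho, *Convergence criteria of generalized hybrid proximal point algorithms*, Fixed Point Theory, **12**(2011), 29-48.

[8] J. García-Falset, E. Llorens-Fuster, G. Marino, A. Rugiano, *On strong convergence of Halpern's method for quasi-nonexpansive mappings in Hilbert spaces*, Math. Model. Anal., **21**(2016), 63-82.

[9] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22**(1975), 81-86.

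[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29**(1991), 403-419.

[11] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan, **27**(1975), 640-665.

[12] V. Maz'ya, *Sobolev Spaces*, 2nd ed., Springer, Heidelberg, 2011.

[13] H. Ouyang, *Weak and strong convergence of generalized proximal point algorithms with relaxed parameters*, arXiv:2110.07015.

[14] G.B. Passty, *Ergodic convergence to a zero of the sum of monotone operators in Hilbert space*, J. Math. Anal. Appl., **72**(1979), 383-390.

[15] S. Qu, M. Staudigl, J. Peypouquet, *Asymptotic behavior of penalty dynamics for constrained variational inequalities*, arXiv:2503.03902.

[16] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14**(1976), 877-898.

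[17] F. Wang, H. Cui, *On the contraction-proximal point algorithms with multi-parameters*, J. Global Optim., **54**(2012), 485-491.

[18] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.

[19] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications (D. Butnariu, Y. Censor and S. Reich, Eds.), North-Holland, Amsterdam, 2001, 473-504.

[20] Y. Yao, M.A. Noor, *On convergence criteria of generalized proximal point algorithms*, J. Comput. Appl. Math., **217**(2008), 46-55.
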